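# A Three-Halves Law for the Price of Good Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A selection-of-the-best procedure can be required to have a high probability of correct selection (PCS) when the best system leads by $\delta$, or a high probability of good selection (PGS) in every configuration. Earlier work asks when a given procedure with the first guarantee also has the second. We ask how much more data the second guarantee needs when each is pursued optimally and the family of output distributions is arbitrary. For finite families and equal allocation, the factor is at most $3/2$ at high confidence, and a family of seven distributions attains it. In finite samples, a PCS error of $\alpha$ with $k$ systems can be traded for a PGS error of order $\min\{k^{1/3}\alpha^{2/3},\alpha^{1/2}\}$ on the same single-stage data, up to logarithms of the number of possible performances. This order is sharp in both $k$ and $\alpha$. Fully adaptive sampling can raise the factor, but for finite families never above four. We also give a countable family in which the PCS guarantee is cheap and the PGS guarantee has infinite worst-case cost.

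# 1 Introduction

Ranking and selection (R&S) is concerned with choosing the best of $k$ simulated systems. Since Bechhofer [1954], most frequentist procedures have been built on the indifference-zone (IZ) formulation, which promises a correct selection with probability $1-\alpha$ if the best system leads by at least $\delta$. Eckman and Henderson [2018] argue that the field should instead promise, for all problem instances, a system within $\delta$ of the best. Building on Fabian [1962], Nelson and Matejcik [1995] and Guiard [1996], they give conditions on a procedure under which the IZ-inspired PCS guarantee implies this PGS guarantee. They do so under almost no distributional assumptions.

They also show by example that the implication can fail. The procedure in their example collects enough data for a good selection and then uses the data perversely. It therefore says nothing about whether the stronger goal is more *expensive*. This is the question we study: given a statistical model, how does the best PGS procedure compare with the best IZ procedure?

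The familiar models give no sign of a gap. For normal observations with a known common variance, choosing the largest sample mean is the most economical single-stage IZ procedure [Hall, 1959], and it has the PGS guarantee at no extra cost. For general models, we are not aware of an earlier comparison. We make three contributions:

1. For single-stage procedures, we determine how large the optimal PGS error can be in terms of the optimal PCS error and $k$. At high confidence, good selection needs at most $3/2$ times as many observations, and this constant is sharp.

2. We show that some restriction on the model is needed for such a result. In one countable model, the IZ guarantee takes $O(\log(k/\alpha))$ observations per system, while no procedure with bounded expected sample size has the PGS guarantee.

3. For sequential procedures in finite models, we show that the sharp factor is again $3/2$ under equal allocation. Under fully adaptive allocation, the worst-case factor lies between $(3+\sqrt5)/2$ and $4$.

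Our single-stage procedure uses the idea of Donoho and Liu [1991] of building an estimator from minimax tests by binary search. Applied directly, that idea gives a factor of two. To reach $3/2$, we use two tests for each threshold and show that the two families of tests can be merged into one ordered list.

In the multi-armed-bandit literature, the PGS guarantee is called the PAC guarantee, and its worst-case cost for bounded observations is known up to constants [Mannor and Tsitsiklis, 2004, Even-Dar et al., 2006]. Degenne and Koolen [2019] characterize the high-confidence cost of problems with several correct answers in exponential families. We use a finite-model version of their formula, and our contribution there is to compare its values for the two goals. Glynn and Juneja [2015] study large families in which even the IZ guarantee cannot be delivered efficiently. In our negative result, the IZ guarantee is easy and only good selection is hard.

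The obstacle in our main examples is a cycle of pairwise comparisons. Ajtai et al. [2016] study such cycles when an adversary answers all comparisons closer than $\delta$. We have no comparison oracle: the procedure sees all of the data, and the systems are simulated independently.

Section 2 defines the goals and their costs. Section 3 treats single-stage procedures and gives the negative result, Section 4 treats sequential procedures, and Section 5 lists what remains open.

# 2 The Two Goals and Their Costs

A *model* is a known set $\mathcal P$ of distributions together with a known performance function $\mu:\mathcal P\to\mathbb R$. A *configuration* is a vector $F=(F_1,\dots,F_k)\in\mathcal P^k$. We write $\mu_i=\mu(F_i)$ and order the performances as $\mu_{[1]}\le\dots\le\mu_{[k]}$.

Fix $\delta>0$. System $i$ is *bad* if $\mu_i\le\mu_{[k]}-\delta$, and the preference zone is $\mathrm{PZ}(\delta)=\{F:\mu_{[k]}-\mu_{[k-1]}\ge\delta\}$. Let $K$ be the selected system and let GS be the event that $K$ is not bad. In the preference zone, GS is the event of correct selection, so the two goals are

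$$\mathbb P_F(\mathrm{GS})\ge1-\alpha\quad\text{for all }F\in\mathrm{PZ}(\delta),\tag{Goal PCS-PZ}$$

$$\mathbb P_F(\mathrm{GS})\ge1-\alpha\quad\text{for all }F\in\mathcal P^k.\tag{Goal PGS}$$

They coincide when $k=2$, so we take $k\ge3$.

## 2.1 Distributional Assumptions

**Assumption 1** *Observations from System $i$ have distribution $F_i$, and all observations are independent.*

**Assumption 2** *The members of $\mathcal P$ have densities with respect to a common $\sigma$-finite measure.*

Assumption 2 holds for every countable model. We allow different distributions to have the same performance. In all of our examples of independent systems, however, the performance is the mean and it determines the distribution.

Without independence across systems, no comparison is possible. Suppose System $i$ has a class $c_i\in\{0,1,2\}$ and performance $c_i\delta/2$. Let it return $c_i+\xi \bmod 3$, where $\xi$ is a uniform common random number. In the preference zone, one replication identifies the best system. Yet the three configurations $c_i=i+h\bmod 3$, for $h=0,1,2$, yield identically distributed data, and each system is bad in one of them.

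## 2.2 The Price of Good Selection

Procedures may be randomized and must terminate almost surely. We consider three classes:

- A *single-stage* procedure takes a fixed number $n$ of observations from each system.
- A *vector-at-a-time* procedure takes one observation from every system in each round and may use any stopping rule.
- A *fully adaptive* procedure may also choose which system to observe next.

Let $N$ be the total number of observations. Within a given class, let $N^{\rm PZ}(\alpha)$ and $N^{\rm GS}(\alpha)$ be the infima of $\sup_{F\in\mathcal P^k}\mathbb E_F[N]$ over the procedures achieving the respective goals. Both suprema range over all configurations, because an IZ procedure must also be paid for when it is run outside the preference zone. Define

$$\tau^{\rm PZ}=\limsup_{\alpha\to0}\frac{N^{\rm PZ}(\alpha)}{\log(1/\alpha)},\qquad \tau^{\rm GS}=\limsup_{\alpha\to0}\frac{N^{\rm GS}(\alpha)}{\log(1/\alpha)}.$$

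We call $\tau^{\rm GS}/\tau^{\rm PZ}$ the *price of good selection*.

# 3 Single-Stage Procedures

## 3.1 A Model in Which Goal PGS Costs More

Let $\delta=6$ and consider seven distributions, with parameters $\pi_{\pm3},\pi_{\pm5}\in(0,1)$:

| Mean | $-5$ | $-3$ | $-1$ | $0$ | $1$ | $3$ | $5$ |
|---|---|---|---|---|---|---|---|
| Decoy value | $0$ | $1$ | $-1$ | $0$ | $1$ | $-1$ | $0$ |
| Probability of the decoy | $\pi_{-5}$ | $\pi_{-3}$ | $1$ | $1$ | $1$ | $\pi_3$ | $\pi_5$ |

The middle three distributions are constants. Each of the other four puts its remaining probability on the single *telltale* value that gives the stated mean. A telltale value has the sign of the mean and exceeds it in absolute value. We require the two negative telltale values, $-5/(1-\pi_{-5})$ and $-(3+\pi_{-3})/(1-\pi_{-3})$, to differ.

**Procedure 1:** An IZ procedure for the seven-point model

**Sampling:** Take $n$ observations from each system. A system is *exposed* if it returns a telltale value at least once. Otherwise it *shows* its decoy value.

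**Selection:** Use the first rule that applies, and select arbitrarily if none does.

1. Select a system exposed with a positive telltale value.
2. If exactly one system shows $1$, and every other system shows $0$ or is exposed as having mean $-5$, select the system showing $1$.
3. Select a system showing $0$.
4. Select a system showing $-1$.

There are three cases in the preference zone.

- If the best mean is $1$, all others are $-5$, and Rule 2 selects correctly.
- If the best mean is $3$, all others are $-5$ or $-3$. An error requires that the best system shows $-1$ and some other system shows $0$.
- If the best mean is $5$, all others are negative. An error requires that the best system shows $0$. It also requires either that another system shows $0$, or that exactly one system has mean $-3$ and it shows $1$.

The error probability in the preference zone is therefore at most

$$\max\left\{(k-1)\pi_3^n\pi_{-5}^n,\ \ \pi_5^n\left(\pi_{-3}^n+(k-1)\pi_{-5}^n\right)\right\}.\tag{1}$$

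**Proposition 1** *Let $\pi_{\pm3}=1/2$ and $\pi_{\pm5}=1/4$. For both single-stage and vector-at-a-time procedures, $\tau^{\rm PZ}\le k/\log8$ and $\tau^{\rm GS}\ge k/\log4$. The price of good selection is thus at least $3/2$.*

*Proof of Proposition 1.* The bound (1) is at most $k8^{-n}$, which gives the first claim.

For the second, consider the means $(-1,1,0,\dots,0)$, under which the observations are constant. For each $i$, we can make System $i$ bad while reproducing these observations with probability $1/4$ per round:

- For $i=1$, change the third mean to $5$.
- For $i=2$, change the first two means to $3$ and $-3$.
- For $i\ge3$, change the $i$th mean to $-5$.

Let $R$ be the number of rounds. Goal PGS then forces $\mathbb E[4^{-R}\mathbf 1\{K=i\}]\le\alpha$ under the original configuration. Summing over $i$ and applying Jensen's inequality gives $\mathbb E[R]\ge\log_4(1/(k\alpha))$. □

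## 3.2 From Selection Procedures to Tests

To show that this example is extremal, we extract tests for a single system from an arbitrary IZ procedure.

Fix $n$. Let $\mathcal L(t)$ be the set of finite mixtures of the product laws $P^{\otimes n}$ with $\mu(P)\le t$. Let $\mathcal H(t)$ be the corresponding set for $\mu(P)\ge t+\delta$. We call the pair $(t,t')$ *$(a,b)$-separable* if there is a randomized test, based on $n$ observations of one system, that

- says "high" with probability at most $a$ under every member of $\mathcal L(t)$, and
- says "low" with probability at most $b$ under every member of $\mathcal H(t')$.

Lowering $t$ or raising $t'$ preserves separability.

Suppose that $a,b>0$ and $(t,t')$ is not $(a,b)$-separable. Then both classes are nonempty, $a,b<1$, and there are $P\in\mathcal L(t)$, $Q\in\mathcal H(t')$ and a probability measure $\nu$ with

$$a\nu\le P\quad\text{and}\quad b\nu\le Q.\tag{2}$$

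This is the classical duality between tests and convex hulls [Le Cam, 1973]. To verify it, note that under Assumption 2 the tests $\phi$ form a convex weak\*-compact set. The function $P(\phi)/a+Q(1-\phi)/b$ is affine and continuous in $\phi$, and affine in $(P,Q)$. The minimax theorem of Fan [1953] therefore gives

$$1<\min_\phi\sup_{P,Q}\left[\frac{P(\phi)}a+\frac{Q(1-\phi)}b\right]=\sup_{P,Q}\int\min\left\{\frac{dP}a,\frac{dQ}b\right\}.$$

Choose $P$ and $Q$ for which the integral exceeds one, and normalize the integrand to obtain $\nu$.

**Lemma 1** *Suppose a single-stage procedure with $n$ observations per system achieves Goal PCS-PZ.*

*(i) If $b\min\{1,(k-1)a\}\ge4\alpha$, then $(t,t)$ is $(a,b)$-separable for every $t$.*

*(ii) If $t\le t'$, $0<p\le1/2$ and $pq\ge4\alpha$, then either $(t,t')$ is $(p/(k-1),p)$-separable or $(t',t)$ is $(q,q)$-separable.*

Part (ii) links the tests at two different thresholds. It is the source of the improvement from $2$ to $3/2$.

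*Proof of Lemma 1.* (i) Suppose not, and take $P,Q,\nu$ as in (2). Give a uniformly chosen System $J$ data from $Q$, and give the others independent data from $P$. This experiment is a mixture of preference-zone configurations with best system $J$, so the error probability is at most $\alpha$.

Write $P=a\nu+(1-a)P^\circ$ and $Q=b\nu+(1-b)Q^\circ$, and let $S$ be the set of systems whose data are drawn from $\nu$. Given $S$ and the event $J\in S$, the index $J$ is uniform on $S$ and independent of the data. The error probability is therefore at least

$$\tfrac12\mathbb P(J\in S,\ |S|\ge2)=\tfrac b2\left(1-(1-a)^{k-1}\right)>\tfrac b4\min\{1,(k-1)a\}\ge\alpha,$$

a contradiction.

(ii) Let $a=p/(k-1)$ and suppose both statements fail. By (2), there are $P\in\mathcal L(t)$, $Q\in\mathcal H(t)$, $P'\in\mathcal L(t')$, $Q'\in\mathcal H(t')$ and probability measures $\nu,\nu'$ with

$$a\nu\le P,\qquad p\nu\le Q',\qquad q\nu'\le P',\qquad q\nu'\le Q.$$

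Write $P=a\nu+(1-a)P^\circ$ and $\kappa=(1-a)^{k-2}>1-p\ge1/2$. For $i\ge2$, let $\Lambda_i$ be the product law with $\nu'$ in position $1$, $\nu$ in position $i$, and $P^\circ$ elsewhere.

Consider the product law with $Q$ in position $1$ and $P$ elsewhere. It is a mixture of preference-zone configurations with best system $1$, and it is at least $qa\kappa\sum_{i\ge2}\Lambda_i$. Hence

$$\alpha\ge\frac{pq\kappa}{k-1}\sum_{i\ge2}\Lambda_i(K\ne1).$$

Next consider the product law with $P'$ in position $1$, $Q'$ in position $i$, and $P$ elsewhere. Since $t\le t'$, it is a mixture of preference-zone configurations with best system $i$. It is at least $pq\kappa\Lambda_i$, so $\alpha\ge pq\kappa\Lambda_i(K=1)$. Averaging over $i$ and adding the previous inequality gives $2\alpha\ge pq\kappa>2\alpha$, a contradiction. □

## 3.3 The Sharp Bound

A *score procedure* applies the same randomized function to each system's own observations and selects a system with the highest score.

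**Theorem 1** *Suppose a single-stage procedure with $n$ observations per system achieves Goal PCS-PZ. Let $t_1<\dots<t_M$ be real numbers and let $\ell=\lceil\log_2(2M+1)\rceil$. Then there is a score procedure with the same $n$ such that, for every configuration $F$ and every $t_i\le\mu_{[k]}-\delta$,*

$$\mathbb P_F(\mu_K\le t_i)\le\min\left\{20\,k^{1/3}(\ell^2\alpha)^{2/3},\ 4\,(\ell^2\alpha)^{1/2}\right\}.\tag{3}$$

*In particular, if $\mu$ takes only the values $t_1,\dots,t_M$, then (3) bounds the probability of a bad selection in every configuration.*

Score procedures have independent estimators, which is Condition (C4) of Eckman and Henderson [2018]. Theorem 1 is thus an approximate converse to their lifting result. The best IZ procedure need not have a PGS guarantee, but it can be replaced, at a controlled loss, by a procedure satisfying one of their most restrictive conditions.

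*Proof of Theorem 1.* We prove each bound in (3) with its own procedure and use whichever is better. For the first bound, set

$$q=\left(\frac{2\alpha}{\ell(k-1)}\right)^{1/3},\qquad p=2\ell(k-1)q^2,$$

so that $pq=4\alpha$. We will show that the error probability is at most

$$6\ell p=12\cdot2^{2/3}(k-1)^{1/3}(\ell^2\alpha)^{2/3},$$

which suffices. We may assume that $6\ell p<1$. Then $p<1/2$ and $2\ell q<1$, and consequently $q<1$ and $p\le(k-1)q$.

*Step 1: Two cuts for each threshold.* A *cut* $c$ carries a threshold $t(c)$ and two error levels $(a_c,b_c)$. For each $t_i$, create a *strict* cut $S_i$ with levels $(p/(k-1),q)$ and a *lenient* cut $B_i$ with levels $(q,p)$. We claim that the $2M$ cuts can be totally ordered so that

$$c\preceq c'\quad\Longrightarrow\quad(t(c),t(c'))\text{ is }(a_c,b_{c'})\text{-separable}.\tag{4}$$

Let $j(i)$ be the least $j\ge i$ for which $(t_i,t_j)$ is $(p/(k-1),p)$-separable, with $j(i)=M+1$ if there is none. The function $j(\cdot)$ is nondecreasing. We can therefore order each kind of cut by its threshold, and put $S_i$ before $B_j$ exactly when $j\ge j(i)$. There are four cases of (4):

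- For two strict cuts, Lemma 1(i) applies because $q\min\{1,p\}=4\alpha$.
- For two lenient cuts, it applies because $p\min\{1,(k-1)q\}\ge pq$.
- For $S_i\prec B_j$, separability follows from the definition of $j(i)$.
- For $B_j\prec S_i$, we need $(t_j,t_i)$ to be $(q,q)$-separable. If $i\le j<j(i)$, this is Lemma 1(ii). If $j<i$, it follows from Lemma 1(i), because $q\min\{1,(k-1)q\}\ge qp$.

*Step 2: One test for each cut.* Fix a cut $c$. Let $U$ consist of the last strict cut and the last lenient cut that are $\preceq c$. Let $V$ consist of the first cut of each kind that is $\succeq c$. Omit any of these that do not exist. Both sets contain $c$.

For each $(u,v)\in U\times V$, run the test supplied by (4). The test at $c$ says "high" if, for every $u\in U$, there is a $v\in V$ whose $(u,v)$ test says "high." Union bounds give two properties:

- For every $e\preceq c$, the test says "high" with probability at most $2a_e$ on $\mathcal L(t(e))$. To see this, use the $u\in U$ of the same kind as $e$.
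- For every $e\succeq c$, the test says "low" with probability at most $2b_e$ on $\mathcal H(t(e))$. To see this, use the $v\in V$ of the same kind as $e$.

*Step 3: The score.* Number the cuts $1,\dots,2M$ in order, and evaluate all of their tests on the same $n$ observations. Compute a score $Y\in\{0,\dots,2M\}$ by balanced binary search, reading "high" at $c$ as $Y\ge c$ and "low" as $Y<c$.

In the search tree, the path from the root to the node that tests $c$ has at most $\ell$ nodes. If $Y\ge c$, then some node $c'\ge c$ on this fixed path said "high." If $Y<c$, then some node $c'\le c$ on it said "low." By Step 2,

$$\mathbb P(Y\ge c)\le2\ell a_c\ \text{ on }\mathcal L(t(c)),\qquad \mathbb P(Y<c)\le2\ell b_c\ \text{ on }\mathcal H(t(c)).\tag{5}$$

*Step 4: The selection.* Compute the scores independently for the $k$ systems. Let $Y^*$ be the score of a fixed best system. Let $Y^-$ be the largest score among systems with performance at most $t_i$; if there are none, there is nothing to prove. The event $\mu_K\le t_i$ implies $Y^-\ge Y^*$, which in turn implies one of

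$$Y^-\ge S_i,\qquad Y^*<B_i,\qquad \{Y^*<S_i\text{ and }Y^-\ge B_i\}.$$

By (5) and the independence of $Y^*$ and $Y^-$, these events have total probability at most

$$2\ell p+2\ell p+4\ell^2(k-1)q^2=6\ell p.$$

For the second bound in (3), set $p=2\sqrt\alpha$, which we may assume is less than one. Lemma 1(i) makes every $(t_i,t_i)$ separable with levels $(p/(k-1),p)$. Run the binary search directly on these $M$ tests. As in Step 3, $\mathbb P(Y^-\ge i)\le\ell p$ and $\mathbb P(Y^*<i)\le\ell p$, so the error probability is at most $4\ell\sqrt\alpha$. □

For bounded $M$, both regimes of (3) are sharp up to a constant factor.

**Theorem 2** *For every $k\ge3$ and $\alpha\in(0,1)$, the seven-point model has parameters for which Goal PCS-PZ is achieved with one observation per system, while every procedure using those observations makes a bad selection, in some configuration, with probability at least*

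$$\tfrac1{25}\min\left\{k^{1/3}\alpha^{2/3},\ \alpha^{1/2}\right\}.$$

Appendix A.1 gives the proof. We now convert Theorem 1 into a statement about sample sizes.

**Corollary 1** *For single-stage procedures, $\tau^{\rm GS}\le\frac32\tau^{\rm PZ}$ under either of the following conditions:*

*(a) The function $\mu$ takes finitely many values.*

*(b) $\mathcal P=\{P_s:0\le s\le R\}$ with $\mu(P_s)=s$, and for some $C,\gamma>0$ the total variation distance between $P_s$ and $P_{s'}$ is at most $C|s-s'|^\gamma$.*

*Equality holds in the model of Proposition 1.*

*Proof of Corollary 1.* Let $T>\tau^{\rm PZ}/k$. For all large $n$, Goal PCS-PZ is achievable with $n$ observations per system and $\alpha=e^{-n/T}$. Under (a), Theorem 1 gives a bad-selection probability of $O(\alpha^{2/3})$.

Under (b), use the multiples of $\epsilon=\alpha^{1/\gamma}$ in $[0,R]$ as thresholds, so that $\ell=O(n)$. Given a configuration with a bad system, let $t$ be the largest threshold not exceeding $\mu_{[k]}-\delta$. Lower to $t$ every bad performance that exceeds $t$. This changes the law of the data by at most $knC\alpha$ in total variation, and Theorem 1 applies to the modified configuration.

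In both cases the error probability is at most $e^{-2n/(3T)+o(n)}$, so $\tau^{\rm GS}\le3kT/2$. Now let $T$ decrease to $\tau^{\rm PZ}/k$. □

## 3.4 A Model in Which Goal PGS Has Infinite Cost

The dependence on $M$ in Theorem 1 cannot be removed, even by sampling adaptively.

**Theorem 3** *There is a countable model of finitely supported distributions on $\mathbb R$, whose performances are their means and lie in $(0,3\delta/2)$, such that for every $k\ge3$:*

*(i) Goal PCS-PZ is achieved by a single-stage procedure with $n=\lceil\log_2(2k/\alpha)\rceil$.*

*(ii) If $\alpha<1/3$, every fully adaptive procedure achieving Goal PGS has $\sup_F\mathbb E_F[N]=\infty$.*

*More precisely, the model has submodels of size $M\to\infty$ on which Goal PGS requires $\sup_F\mathbb E_F[N]\ge(1-3\alpha-o(1))\log_2\log M$.*

By part (i) and Theorem 1, $O(\log\log M)$ observations suffice on those submodels for fixed $k$ and $\alpha$, so this order is exact. The proof, in Appendix A.2, reproduces the common-random-number example of Section 2.1 with independent systems. The role of $\xi$ is played by the checksum of a long string that is never seen in full.

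# 4 Sequential Procedures

In this section $\mathcal P$ is finite. Let $I(P,Q)\in[0,\infty]$ denote the Kullback–Leibler divergence.

For either goal, let $\mathrm{Alt}_i$ be the set of configurations covered by that goal in which System $i$ is bad. Call $w\in(0,\infty)^k$ *sufficient for $i$ at $F$* if

$$\sum_{j=1}^kw_jI(F_j,F'_j)\ge1\quad\text{for all }F'\in\mathrm{Alt}_i.$$

**Lemma 2** *For either goal and fully adaptive procedures,*

$$\tau=\max_{F\in\mathcal P^k}\ \inf\Big\{\sum_jw_j:\ w\text{ is sufficient for some }i\text{ at }F\Big\}.$$

*For vector-at-a-time procedures, the same formula holds with the restriction $w_1=\dots=w_k$.*

This is the finite-model analogue of the characterization of Degenne and Koolen [2019], and the method goes back to Chernoff [1959]. Because we allow infinite divergences, we give a proof in Appendix A.3.

**Theorem 4** *Let $\mathcal P$ be finite.*

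*(i) For vector-at-a-time procedures, $\tau^{\rm GS}\le\frac32\tau^{\rm PZ}$, with equality in the model of Proposition 1.*

*(ii) For fully adaptive procedures, $\tau^{\rm GS}\le4\tau^{\rm PZ}$.*

*Proof of Theorem 4.* Let $t$ range over the values of $\mu$. With $\min\emptyset=\infty$, define

$$u_P(t)=\min_{\mu(Q)\ge t+\delta}I(P,Q),\qquad d_P(t)=\min_{\mu(Q)\le t}I(P,Q).$$

The function $d_P$ is nonincreasing. For Goal PGS, $w$ is sufficient for $i$ at $F$ exactly when

$$w_ju_{F_j}(t)+w_id_{F_i}(t)\ge1\quad\text{for all }j\ne i\text{ and all }t.\tag{6}$$

In each part, fix $T>\tau^{\rm PZ}$.

(i) Let $E=k/T$ and $c(P,P')=\min_t[u_P(t)+d_{P'}(t)]$. Apply Lemma 2 for Goal PCS-PZ at the configuration $(P,P',Q,\dots,Q)$, where $Q$ has the lowest performance in $\mathcal P$. The vector with all entries $1/E$ is sufficient for some $i$. If $i\ne1$, this gives $c(P,P')\ge E$, and if $i\ne2$, it gives $c(P',P)\ge E$. Thus

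$$\max\{c(P,P'),c(P',P)\}\ge E\quad\text{for all }P,P',\text{ including }P=P'.\tag{7}$$

By (6), it is enough to show that every $F$ has an $i$ with $c(F_j,F_i)\ge2E/3$ for all $j\ne i$. If this fails, there is a cycle $P_0,\dots,P_{m-1}$, indexed modulo $m\ge2$, with $c(P_s,P_{s+1})<2E/3$ for all $s$.

Let $t_s$ attain the minimum in $c(P_s,P_{s+1})$, and put $u_s=u_{P_s}(t_s)$ and $d_s=d_{P_{s+1}}(t_s)$. Color $s$ red if $u_s<E/3$. Otherwise color it blue, in which case $d_s<E/3$. Then

$$t_s\ge t_r\ \text{ and }\ (s\text{ is red or }r\text{ is blue})\quad\Longrightarrow\quad c(P_s,P_{r+1})\le u_s+d_r<E.\tag{8}$$

Since $c(P_s,P_s)\ge E$, the inequality $t_s\ge t_{s-1}$ can hold only if $s$ is blue and $s-1$ is red.

Number the cycle so that $t_0$ is smallest. Then $0$ is red and $1$ is blue. Let $s\in\{2,\dots,m\}$ be the first red index after $1$. The thresholds decrease along the blue run, so $t_1\ge t_{s-1}$. Applying (8) to the pairs $(1,s-1)$ and $(s,0)$ gives $c(P_1,P_s)<E$ and $c(P_s,P_1)<E$. This contradicts (7).

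(ii) Apply Lemma 2 for Goal PCS-PZ at $(P,\dots,P)$. Some $w$ with total at most $T$ is sufficient for some $i$, and some $j\ne i$ has $w_j\le T/(k-1)$. Consider the alternatives in which System $j$ has performance at least $t+\delta$ and all others have performance at most $t$. They show that

$$\frac T{k-1}u_P(t)+Td_P(t)\ge1\quad\text{for all }P\text{ and }t.\tag{9}$$

Given $F$, let $s_j$ be the largest $t$ with $2Td_{F_j}(t)\ge1$, or $-\infty$ if there is none. Choose $i$ to maximize $s_i$. Set $w_i=2T$, and $w_j=2T/(k-1)$ for $j\ne i$.

If $t\le s_i$, the second term of (6) is at least one. If $t>s_i$, then $Td_{F_j}(t)<1/2$, and (9) makes the first term at least one. Hence $w$ is sufficient, and its total is $4T$. □

Adaptive allocation can make the price larger than $3/2$. The next result is proved in Appendix A.4.

**Proposition 2** *For every $k\ge3$, there is a model of six distributions in which the price of good selection for fully adaptive procedures is at least $\frac{3+\sqrt5}2(1-1/k)^2$.*

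# 5 Conclusions and Future Work

Our results support the case for the PGS guarantee without relying on normality or bounded support. In finite models, adopting it multiplies the worst-case, high-confidence cost by at most $3/2$ under equal allocation and by at most four under adaptive allocation. The two goals are nevertheless not equivalent, and in irregular models only one of them may be affordable.

We have not determined the exact constant for fully adaptive procedures, or the best power of $\ell$ in Theorem 1. Our sequential upper bounds cover only finite models. Finally, the score in Theorem 1 is built from minimax tests, and computing it efficiently in specific models is a separate problem.

# Appendix

## A.1 Proof of Theorem 2

Let $m=\lfloor(k-1)/2\rfloor$ and $m'=k-1-m$. Then $m\ge k/4$, $k-1\le3m$ and $m'\in\{m,m+1\}$. Set

$$p=\min\left\{(\alpha/3)^{2/3}m^{1/3},\ \sqrt\alpha/3\right\},\qquad q=\max\left\{\sqrt{p/m},\ 3p\right\}<1,$$

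and take $\pi_5=p$, $\pi_3=q$, $\pi_{-5}=p/m$ and $\pi_{-3}=p/(mq)$. We have $\pi_{-3}\le\min\{q,1/(3m)\}$. In particular, the telltale value for mean $-3$ is at least $-5$, so the two negative telltale values differ. With $n=1$, the bound (1) is at most

$$\max\{3pq,\ pq+3p^2\}=3pq\le\alpha.$$

For the lower bound, consider three configurations. Each contains $m'-1$ systems with mean $-5$ and $m-1$ systems with mean $-3$. The remaining three means are

$$\text{I: }(-5,-1,1),\qquad\text{II: }(0,3,-3),\qquad\text{III: }(5,-1,1).$$

In each case, label the systems uniformly at random. Let $W$ be the event that the observations consist of one each of $0$, $-1$ and $1$, together with $m'-1$ telltale values for mean $-5$ and $m-1$ telltale values for mean $-3$. Put

$$\omega=(1-\pi_{-5})^{m'-1}(1-\pi_{-3})^{m-1}\ge(1-p)\cdot\tfrac23\ge\tfrac49.$$

The probabilities of $W$ in the three cases are $m'\pi_{-5}\omega$, $m\pi_{-3}\pi_3\omega$ and $\pi_5\omega$. Each is at least $4p/9$.

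Given $W$, the data are a uniformly random arrangement of the same multiset in all three cases. The system that returned $0$ is bad in case I, the one that returned $1$ is bad in case II, and every other system is bad in case III. The three conditional error probabilities therefore sum to at least one. Hence some configuration has error probability at least $4p/27$. Since $p\ge0.3\min\{k^{1/3}\alpha^{2/3},\alpha^{1/2}\}$, the result follows. □

## A.2 Proof of Theorem 3

*The model.* A member is indexed by a length $D\ge1$, a string $x\in\{0,1,2\}^D$ and a class $c\in\{0,1,2\}$. Choose offsets $z(D,x)\in(0,\delta/2)$ that increase strictly when the pairs $(D,x)$ are ordered first by $D$ and then lexicographically. The performance is $z(D,x)+c\delta/2$.

An observation is a symbol with three parts:

- the length $D$;
- a copy of $x$ in which each digit is erased independently with probability $1/2$;
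- the *tag* $c+\sum_dx_d\bmod3$.

To make the performance a mean, we encode the symbols as real numbers. Give each symbol containing an erasure an independent uniform number in $(0,1)$. A symbol without erasures determines $(D,x,c)$. Give it the number that makes the mean of that member equal to its performance. The assigned numbers are countably many distinct affine functions, each of finitely many uniform variables, so almost surely they are all different. Fix one such encoding.

*Part (i).* A digit of a system's string is *known* unless it is erased in all $n$ observations. Say that System $i$ *beats* System $j$ in any of the following cases:

- Its length is larger.
- The lengths agree, and it has the larger digit at the first position where both digits are known and differ.
- The lengths agree, there is no such position, and its tag minus that of System $j$ is $2$ modulo $3$.

Two systems cannot beat each other. Select a system that beats all others, if there is one.

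In the preference zone, the best system has class $2$, and every other system has class $0$ and an offset that is no larger. The best system always beats a system with a shorter or an identical string. It beats any other system unless the first digit at which their strings differ is unknown for one of them. The error probability is thus at most $2(k-1)2^{-n}\le\alpha$.

*Part (ii).* Fix $D$, which defines a submodel of size $M=3^{D+1}$. Draw $x\in\{0,1,2\}^D$ and $h\in\{0,1,2\}$ independently and uniformly. Give System $i$ the index $(D,x,i+h\bmod3)$. All three classes occur, so the systems of class $0$ are bad.

Fix a positive integer $s$. Draw in advance the procedure's internal randomness and the erasure patterns of its first $s$ observations, whichever systems they come from. Let $G$ be the event that some position is erased in all $s$ patterns. Then $\mathbb P(G^c)=(1-2^{-s})^D$.

Condition on the advance draws, and suppose position $d$ is always erased. The first $s$ observations are then functions of $(x_j)_{j\ne d}$ and $h+\sum_jx_j\bmod3$. These variables are jointly independent of $h$. On $G\cap\{N\le s\}$, the selection is therefore bad with conditional probability $1/3$. By Markov's inequality,

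$$3\alpha\ge1-\frac{\sup_F\mathbb E_F[N]}s-e^{-D2^{-s}}.$$

For large $D$, take $s=\lfloor\log_2(D/\log D)\rfloor$. This gives $\sup_F\mathbb E_F[N]\ge(1-3\alpha-1/D)s$ on the submodel. Letting $D\to\infty$ proves both remaining claims. □

## A.3 Proof of Lemma 2

Let $\tau^*$ denote the right-hand side and let $L=\log(1/\alpha)$. The value $\tau^*$ is finite, because every large enough $w$ is sufficient for a best system of $F$.

*Lower bound.* Let $F$ attain the maximum. Suppose that $T_1<T_2<T_3<\tau^*$, and that along a sequence $\alpha\to0$ there are valid procedures with $\mathbb E_F[N]\le T_1L$. Then $\mathbb P_F(N\le T_2L)\ge1-T_1/T_2$.

Let $N_j$ be the number of observations from System $j$. Round each $N_j/L$ up to a positive multiple of $(T_3-T_2)/k$. On $\{N\le T_2L\}$ only finitely many rounded vectors can occur, each with total at most $T_3$. They have equal entries in the vector-at-a-time case. Along a subsequence, there are therefore a fixed $i$ and a fixed such vector $w$ for which the event

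$$A=\{K=i,\ N_j\le w_jL\text{ for all }j\}$$

has $\mathbb P_F(A)\ge\eta>0$.

Since $w$ is not sufficient, some $F'\in\mathrm{Alt}_i$ has $\sum_jw_jI(F_j,F_j')<\rho$ for a constant $\rho<1$. Apply the strong law of large numbers to each system's sequence of observations. On $A$, apart from an event of probability $o(1)$, the log-likelihood ratio of $F$ to $F'$ is at most $\rho L$. Thus

$$\alpha\ge\mathbb P_{F'}(A)\ge(\eta-o(1))\alpha^\rho,$$

which is false for small $\alpha$.

*Upper bound.* Fix $\epsilon>0$. For every $F$, choose $i(F)$ and a vector $w(F)$ that is sufficient for $i(F)$ and has total at most $\tau^*+\epsilon$. Repeat the following trial, with fresh data each time, until it produces a selection:

1. Take $\lceil\sqrt L\rceil$ observations per system and compute a maximum likelihood estimate $\hat F$.
2. Take $\lceil(1+\epsilon)w_j(\hat F)L\rceil$ new observations from each System $j$.
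3. Select $i(\hat F)$ if the likelihood of the new observations under $\hat F$ exceeds $2/\alpha$ times their likelihood under every member of $\mathrm{Alt}_{i(\hat F)}$.

Under any configuration covered by the goal, a trial produces a bad selection with probability at most $\alpha/2$, by Markov's inequality for the likelihood ratio.

Under any configuration at all, $\hat F$ is correct with probability $1-o(1)$. The law of large numbers then shows that the trial produces a selection with probability $1-o(1)$. This remains true for infinite divergences, because the negative part of a log-likelihood ratio is integrable.

The trials are independent and identically distributed. For small $\alpha$, the error probability is thus at most $\alpha$, and $\mathbb E_F[N]\le(1+\epsilon)(\tau^*+\epsilon)L+o(L)$ for every $F$. □

## A.4 Proof of Proposition 2

Let $\delta=6$ and $g=(\sqrt5-1)/2$, so that

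$$\frac1{1-g}=1+\frac1g=\frac{3+\sqrt5}2.$$

The model consists of distributions $P_s$ with means $s\in\{\pm1,\pm3,\pm5\}$. The distributions $P_{-1}$ and $P_1$ are constants. The others satisfy

$$P_{-5}\{-1\}=e^{-g},\quad P_3\{-1\}=e^{-(1-g)k},\quad P_5\{-1\}=e^{-k},\quad P_{-3}\{1\}=e^{-(1-g)}.$$

Each of these four puts its remaining probability on points used by no other member, chosen to give the stated mean. The only finite divergences between distinct members are then

$$I(P_{-1},P_{-5})=g,\quad I(P_{-1},P_3)=(1-g)k,\quad I(P_{-1},P_5)=k,\quad I(P_1,P_{-3})=1-g.$$

*Goal PGS.* Consider the means $(1,-1,\dots,-1)$. Suppose first that $w$ is sufficient for System $1$. Changing its mean to $-3$ and the $j$th mean to $3$ gives $(1-g)(w_1+kw_j)\ge1$ for each $j\ge2$. Averaging over $j$ yields $\sum_jw_j\ge(1-1/k)/(1-g)$.

Suppose instead that $w$ is sufficient for some $i\ge2$. Changing the $i$th mean to $-5$ gives $w_i\ge1/g$. For each $j\notin\{1,i\}$, changing the $j$th mean to $5$ gives $w_j\ge1/k$. Hence $\sum_jw_j\ge1+1/g-2/k$. Together with Lemma 2, the two cases show that $\tau^{\rm GS}\ge\frac{3+\sqrt5}2(1-1/k)$.

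*Goal PCS-PZ.* Given any $F$, let $i$ be a best system and let $r$ be the number of systems with mean $-1$. Give each of these $r$ systems the weight

$$w_0=\frac1{(1-g)k+(r-1)g}\ge\frac1k,$$

and give every other system an arbitrarily small positive weight.

Consider any $F'\in\mathrm{Alt}_i$ at finite divergence from $F$, and let $j\ne i$ be its best system. No mean can fall by more than $4$, so the $j$th mean must have risen, from $-1$ to either $5$ or $3$. In the first case, the weighted divergence is at least $kw_0\ge1$. In the second case, the other $r-1$ means equal to $-1$ must all have fallen to $-5$. The weighted divergence is then at least $w_0((1-g)k+(r-1)g)=1$.

The weights are therefore sufficient for $i$. Since $rw_0$ increases with $r$, Lemma 2 gives $\tau^{\rm PZ}\le k/(k-g)\le k/(k-1)$. Dividing the two bounds completes the proof. □

# References

Miklós Ajtai, Vitaly Feldman, Avinatan Hassidim, and Jelani Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 12(2), 2016.

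Robert E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics*, 25(1):16–39, 1954.

Herman Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3):755–770, 1959.

Rémy Degenne and Wouter M. Koolen. Pure exploration with multiple correct answers. In *Advances in Neural Information Processing Systems 32*, 2019. arXiv:1902.03475.

David L. Donoho and Richard C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2):633–667, 1991.

David Eckman and Shane Henderson. Fixed-confidence, fixed-tolerance guarantees for selection-of-the-best procedures. Manuscript, Cornell University, July 2018.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

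Václav Fabian. On multiple decision methods for ranking population means. *Annals of Mathematical Statistics*, 33(1):248–254, 1962.

Ky Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1):42–47, 1953.

Peter Glynn and Sandeep Juneja. Selecting the best system and multi-armed bandits. Preprint arXiv:1507.04564, 2015.

V. Guiard. Different definitions of $\Delta$-correct selection for the indifference zone formulation. *Journal of Statistical Planning and Inference*, 54(2):175–199, 1996.

W. J. Hall. The most-economical character of some Bechhofer and Sobel decision rules. *Annals of Mathematical Statistics*, 30(4):964–969, 1959.

Lucien Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53, 1973.

Shie Mannor and John N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

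Barry L. Nelson and Frank Matejcik. Using common random numbers for indifference-zone selection and multiple comparisons in simulation. *Management Science*, 41(12):1935–1945, 1995.
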